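# Stochastic gradient descent on linear VAEs with low-dimensional data: the learned spectrum is clipped

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the data lie on a proper subspace, the loss of a linear variational autoencoder (VAE) can be sent to $-\infty$ by a decoder with any nondegenerate covariance on that subspace. Koehler, Mehta, Zhou and Risteski studied which support training selects, and found in simulations that the learned density is wrong. We ask which density it selects. We answer this for stochastic gradient descent (SGD) with a small constant step size, started near almost any perfect reconstruction that uses the right number of latent coordinates. The decoder variance stalls at a multiple of the step size. This leaves a bias that survives as the step size tends to zero and the batch size tends to infinity. If the top data eigenvalue is at least $1$, the learned covariance is the data covariance with all eigenvalues above an explicit level lowered to that level. Padding the data with zeros drives the level to $1$.

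## 1 Introduction

A VAE with a trainable decoder variance behaves singularly when the data have lower dimension than the ambient space. The loss is unbounded below, and Dai and Wipf (2019) showed that it can tend to $-\infty$ along generators with the right support and the wrong density. What is learned therefore depends on the training algorithm.

Koehler et al. (2021) took up this point for linear VAEs. They characterized the asymptotic global minima, and proved that gradient flow contracts the part of the decoder that points out of the data subspace. This concerns the support. On the density they have an experimental finding: the learned covariance eigenvalues have relative errors between 30% and 71%.

We ask which density training selects. Gradient flow cannot settle this. The curvature of the loss grows like the inverse of the decoder variance, so every fixed step size eventually becomes large. We follow SGD into that regime and show the following.

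- The **decoder variance** stops decreasing at an explicit multiple of the step size.
- The **learned covariance** solves an explicit convex program, in the limit of small steps and large batches. It equals the data covariance only when the top data eigenvalue is exactly $1$. This holds even if training starts at the ground truth.
- The bias depends on the **ambient dimension**. Appending coordinates that are identically zero changes the learned density.

**Organization:** Section 2 describes the model and Section 3 gives an overview. Section 4 studies the landscape near zero variance, and Section 5 the dynamics. Three stochastic estimates are proved in the Appendix.

## 2 Setup

**Data distribution:** A sample is $x=Az$ with $z\sim N(0,I_k)$. The covariance $\Sigma=AA^T\in\mathbb R^{d\times d}$ has rank $k$, where $1\le k<d$. Its nonzero eigenvalues are $\lambda_1\ge\dots\ge\lambda_k$. We write $\Lambda=\operatorname{diag}(\lambda_i)$, and $c=d-k$ for the codimension.

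**Parameterization of the trained model:** The latent dimension is any $r\ge k$. The decoder maps a code $\zeta$ to $N(U\zeta,\epsilon^2I)$, and the encoder is $N(Bx,D)$ with $D$ diagonal. The VAE loss is the expectation, over $x$ and $z'\sim N(0,I_r)$, of
$$\frac{|U(Bx+D^{1/2}z')-x|^2}{2\epsilon^2}+\frac{|Bx|^2}{2}+d\log\epsilon+\frac12\sum_i(D_{ii}-\log D_{ii}).\tag{1}$$

**Training:** The trained variables are $U$, $B$, and the log standard deviations $\log\epsilon$ and $\frac12\log D_{ii}$. Each step subtracts $\eta$ times the gradient of (1), averaged over $n$ fresh pairs $(x,z')$.

The algorithm commutes with rotations of the data space, so we take $x=(\Lambda^{1/2}z,0)$. The last $c$ columns of $B$ then have no effect and never move. We drop them, so that $B\in\mathbb R^{r\times k}$.

**Initialization:** Call the first $k$ latent coordinates *active* and the others *passive*. Split the columns of $U$, the rows of $B$ and the diagonal of $D$ accordingly, with subscripts $a$ and $p$. Up to relabeling, the perfect reconstructions with exactly $k$ nonzero decoder columns are
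$$U=\begin{bmatrix}X&0\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}X^{-1}\\B_p\end{bmatrix},\qquad X\in GL_k(\mathbb R).\tag{2}$$
All of these are asymptotic global minima by Theorem 3 of Koehler et al. Their covariance on the data subspace is $V=XX^T$.

Put $\Delta=D_a/\epsilon^2$, and call $\bar y=(X,B_p,D_p,\Delta)$ the *shape* of the model. Let $\vartheta(\bar y,\varepsilon)$ be the vector of trained variables given by (2), with shape $\bar y$ and $\epsilon=\varepsilon$. A shape is *aligned* if $B_p=0$ and the columns of $X$ are orthogonal eigenvectors of $\Lambda$. The ground truth $X=\Lambda^{1/2}$, $B_p=0$ is aligned.

## 3 Our Results

**SGD clips the spectrum.** Let $\min(\Sigma,\ell)$ denote $\Sigma$ with each eigenvalue $\lambda$ replaced by $\min(\lambda,\ell)$.

**Theorem 1** (Informal version of Theorem 3). *Suppose $\lambda_1\ge1$, and let $\ell\in[1,\lambda_1]$ be the solution of*
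$$\sum_{i=1}^k\Big(\frac{\lambda_i}{\ell}-1\Big)_+=(d-k)\,\frac{\ell^2-1}{\ell^2+1}.\tag{3}$$
*Start SGD near almost any shape, or near the ground truth, with a small decoder variance that does not depend on $\eta$. For large $n$ and then small $\eta$, with high probability the iterates settle at*
$$UU^T\approx\min(\Sigma,\ell),\qquad \epsilon^2\approx\frac{\eta\lambda_1}{2}\Big(\ell+\frac1\ell\Big).$$

For example, data with eigenvalues $(8,1)$ in $\mathbb R^7$ give a generator with eigenvalues $(2,1)$, and $\epsilon^2\approx10\eta$. For a fixed spectrum, (3) gives $\ell=1+O(1/d)$. With enough padding, essentially all information about the sizes of eigenvalues above $1$ is lost. Theorem 3 also covers $\lambda_1<1$, where the limit again differs from $\Sigma$.

**Why a small step size does not help.** On (2), with orthogonal columns and the remaining parameters tuned, the loss is
$$\mathrm{KL}\big(N(0,\Lambda)\,\|\,N(0,V)\big)+c\log\epsilon+\text{const}+o(1).$$
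At fixed $\epsilon$ this prefers $V=\Lambda$. But if $S(V)/\epsilon^2$ is the largest curvature of the reconstruction term, stability requires $\epsilon^2\ge\eta S(V)/2$. Substituting the smallest allowed $\epsilon$ gives, up to constants,
$$\mathrm{KL}\big(N(0,\Lambda)\,\|\,N(0,V)\big)+\frac c2\log S(V)+\frac c2\log\eta .$$
The step size enters only additively, while the curvature penalty is weighted by the codimension. Sections 4 and 5 make this argument rigorous.

**Small batches.** With one data direction and one latent coordinate we can treat every batch size.

**Theorem 2** (Informal version of Theorem 4). *Let $k=r=1$. For every $n\ge1$ and small $\eta$, the learned variance $v$ solves $\lambda_1/v-1=(d-1)(v^2-1)/(v^2+1)$. In particular, it does not depend on $n$.*

**Scope.** The results concern plain SGD in the parameterization of Section 2. They hold over time windows of arbitrary fixed length in $\eta\times(\text{number of steps})$. We do not analyze the earlier phase that brings a random initialization near (2).

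In the example printed by Koehler et al., the eigenvalues $16.4,\ 9.55,\ 1.54$ are learned as $7.85,\ 5.97,\ 1.49$. This has the qualitative pattern of Theorem 1. We have run no simulations and do not claim that our limit reproduces those numbers.

### 3.1 Related work

**Linear VAEs.** Lucas et al. (2019) related the landscape to probabilistic PCA. Loaiza-Ganem et al. (2022) showed for general likelihood-based models that a diverging likelihood does not identify the density on a manifold. Ichikawa and Hukushima (2023) derived high-dimensional limits of SGD, and Surendran et al. (2024) proved convergence rates. Both treat the linear VAE with a fixed decoder variance, which excludes the effect studied here. The flow of Koehler et al. trains $\epsilon$ directly, eliminates $D$, and has no step size. We know of no earlier result identifying the density that SGD selects on low-dimensional data.

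**The edge of stability.** Cohen et al. (2021) observed that gradient descent drives the curvature to $2/\eta$. Damian et al. (2023) and Cohen et al. (2025) describe the later motion as descent under a curvature constraint, and our equation (11) is a flow of that kind. Berthier (2026) derives such flows by formal asymptotics. Triggiano (2026) proves averaging principles for a model system and for a structured class of losses.

The closest mechanism is in Lyu et al. (2022), where weight decay raises the effective step size of a scale-invariant model until sharpness reduction sets in. The closest model is in Pashakhanloo and Zavatone-Veth (2026). They compute the curvatures in (6) for an undercomplete linear autoencoder, and predict that its decoder scales saturate at a common value of order $1/\eta$. There the scale does not affect the learned function. In a VAE it determines the generated distribution.

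**Techniques.** We track the projection of the iterates onto a manifold of minimizers, in the spirit of Li et al. (2022). Lemma 6 adapts the classical mean-square analysis of the LMS filter (Feuer and Weinstein, 1985). Lemma 7 uses the Poisson equation method (Benveniste et al., 1990).

## 4 Landscape Analysis

**Preliminaries and notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. Translating the trained variables does not change SGD, so we use
$$s_0=\tfrac12\log(\epsilon^2/\eta),\qquad s_i=\tfrac12\log(D_{ii}/\eta)\ \ (1\le i\le k),\qquad s_j=\tfrac12\log D_{jj}\ \ (j>k).$$
The effective step size is $h=\eta/\epsilon^2=e^{-2s_0}$. For $\theta=(U,B,s_{k+1},\dots,s_r)$ define
$$\Theta=\begin{bmatrix}B_a\Lambda^{1/2}&0\\B_p\Lambda^{1/2}&D_p^{1/2}\end{bmatrix},\qquad \rho(\theta)=U\Theta-[A,\,0]\in\mathbb R^{d\times r}.$$
The set $\mathcal M=\{\rho=0\}$ is given by (2), with $D_p$ arbitrary. Let $J=d\rho$, $K=JJ^*$ and $\bar\Lambda=\operatorname{diag}(\Lambda,0)\in\mathbb R^{r\times r}$. On $\mathcal M$,
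$$Kw=w\,\Theta^T\Theta+UU^Tw\,\bar\Lambda .$$
Since $\Theta$ is invertible there, $K$ is positive definite. Put $H=hK$. For a unit vector $e\in\mathbb R^d$, put
$$H_e=h\big(\Theta^T\Theta+|U^Te|^2\bar\Lambda\big).$$
Then $\langle ef^T,H(ef^T)\rangle=f^TH_ef$. If $e$ is an eigenvector of $UU^T$, then $H(ef^T)=e(H_ef)^T$.

A *state* is a point $y=(\theta,s_0,\dots,s_k)$ of $\mathcal Y=\mathcal M\times\mathbb R^{k+1}$. Gradients on $\mathcal Y$ use the induced Euclidean metric. In $\nabla\langle Z,H\rangle$, the symmetric operator $Z$ is held fixed.

Let $u_i$ be the columns of $U$, and put $p_i=\Delta_{ii}|u_i|^2$. On $\mathcal Y$ the VAE loss equals $F+\frac c2\log\eta+\frac12\operatorname{tr}D_a$, where
$$2F=\operatorname{tr}(\Lambda V^{-1})+\sum_{i\le k}\big(\log|u_i|^2+p_i-\log p_i\big)+|B_p\Lambda^{1/2}|^2+\sum_{j>k}(D_{jj}-\log D_{jj})-c\log h.\tag{4}$$

Call a state *diagonal* if $B_p=0$ and $X$ is positive diagonal. Consider orthogonal changes of data coordinates commuting with $\Sigma$, signed permutations of the active coordinates, and sign changes of the passive ones. These are isometries of $\mathcal Y$ that preserve $F$ and conjugate $H$ orthogonally. They carry every aligned state to a diagonal one.

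The diagonal states form a component of the common fixed set of the symmetries $(X,B_p)\mapsto(RXR,\pm B_pR)$, where $R$ ranges over diagonal sign matrices. Hence the flows below, whose solutions are unique, preserve diagonal states.

### 4.1 Without the stability constraint

Let $\bar s$ be the mean of $s_0,\dots,s_k$. Then $\mathcal Y$ is the Riemannian product of the space of shapes and a line with coordinate $\bar s$. With $\alpha=(d+1)/(k+1)$, we have $F=\bar F(\bar y)+c\bar s$, where
$$2\bar F=\operatorname{tr}(\Lambda V^{-1})+\sum_{i\le k}\big(\alpha\log|u_i|^2+p_i-\alpha\log p_i\big)+|B_p\Lambda^{1/2}|^2+\sum_{j>k}(D_{jj}-\log D_{jj}).$$
So the gradient flow of $F$ moves the shape by the gradient flow of $\bar F$, and lowers $\bar s$ at the constant speed $\gamma=c/(k+1)$. Call a shape *good* if the flow of $\bar F$ from it converges to a global minimizer.

**Lemma 1.** *The sublevel sets of $\bar F$ are compact and its minimizers are aligned. Almost every shape is good, and so is every aligned shape.*

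*Proof.* Use the coordinates $(X,B_p,D_p,p)$. Hadamard's inequality gives $\sum\log|u_i|^2\ge\log\det V$, with equality exactly for orthogonal columns. Compactness follows.

At a critical point with orthogonal columns, the gap in Hadamard's inequality has zero derivative. So $V$ is critical for $\operatorname{tr}(\Lambda V^{-1})+\alpha\log\det V$, and equals its minimizer $\Lambda/\alpha$. The other coordinates are also at their minimizers. The point is therefore an aligned global minimizer.

At any other critical point, some $\langle u_i,u_j\rangle$ with $i\ne j$ is nonzero. Multiply $X$ on the right by a rotation through $\varphi$ in the $(i,j)$ plane. This fixes $V$ and $|u_i|^2|u_j|^2-\langle u_i,u_j\rangle^2$, while $\langle u_i,u_j\rangle$ is a sinusoid in $2\varphi$. A critical point of its square with nonzero value is a nondegenerate maximum. So the point is a strict saddle.

Precompact trajectories of an analytic gradient flow converge (Łojasiewicz, 1984). For a local diffeomorphism, the points whose orbits converge to a linearly unstable fixed point form a null set (Lee et al., 2019). Applied to the time-one map, this shows that almost every shape is good. A diagonal shape stays diagonal, so its limit has orthogonal columns. ∎

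### 4.2 With the stability constraint

Let $\mathcal S=\{y:H(y)\preceq2\}$. Consider the following program in positive variables:
$$\text{minimize}\quad\sum_{i\le k}\Big(\frac{\lambda_i}{v_i}+\log v_i\Big)+\sum_{j>k}(D_{jj}-\log D_{jj})-c\log h\tag{5}$$
$$\text{subject to}\quad h\lambda_j(v_i+1/v_j)\le2\ \ (i,j\le k),\qquad hD_{jj}\le2\ \ (j>k).\tag{6}$$

**Lemma 2.** *The program has a unique solution. Denote its $v$ and $h$ by $v^*$ and $h^*$.*

1. *On $\mathcal S$ we have $h\lambda_1\le1$, and $F$ has compact sublevel sets. Every minimizer of $F$ on $\mathcal S$ has $V=\operatorname{diag}(v^*)$ and $h=h^*$, and some minimizer is diagonal.*
2. *If $\lambda_1\ge1$, then $v_i^*=\min(\lambda_i,\ell)$ and $2/h^*=\lambda_1(\ell+1/\ell)$, with $\ell$ given by (3).*
3. *We have $v^*=\lambda$ if and only if $\lambda_1=1$.*

*Proof.* The constraint with $i=j=1$ gives $h\lambda_1\le1$, so (5) has compact sublevel sets on the feasible region. In logarithmic variables the program is convex. The objective is strictly convex in $(\log v,\log D_p)$ and strictly decreasing in $h$. So the solution exists and is unique.

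(1) Given $y\in\mathcal S$, set $v_i=1/(V^{-1})_{ii}\le\|V\|$. Let $e$ be a top eigenvector of $UU^T$. The diagonal entries of $H_e\preceq2$ are at least $h\lambda_j(\|V\|+1/v_j)$ for $j\le k$, and equal $hD_{jj}$ for $j>k$. So (6) holds. Moreover,
$$\operatorname{tr}(\Lambda V^{-1})=\sum\lambda_i/v_i,\qquad\sum\log|u_i|^2\ge\log\det V\ge\sum\log v_i,$$
by two applications of Hadamard's inequality. The last inequality is strict unless $V$ is diagonal. Compactness now follows from (4), and $2F-k$ is at least (5).

Conversely, at a diagonal state with $V=\operatorname{diag}(v)$, the operator $H$ is diagonal and $H\preceq2$ is equivalent to (6). If also all $p_i=1$, then $2F-k$ equals (5). This proves (1).

(2) Let $\bar v=\max v_i$. Then $2/h\ge\lambda_1(\bar v+1/\bar v)$. The $i$-th term of (5) is minimized over $v_i\le\bar v$ at $\min(\lambda_i,\bar v)$, and the passive terms are minimized at $1$. This gives a lower bound for (5) depending only on $\bar v$. Its derivative in $\log\bar v$ is
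$$-\sum_i(\lambda_i/\bar v-1)_++c\,\frac{\bar v^2-1}{\bar v^2+1},$$
which is strictly increasing and vanishes at some $\ell\in[1,\lambda_1]$. The stated point, with $D_p=I$, attains the minimum of this bound. It is feasible because $\lambda_jv_i^*\le\lambda_1\ell$, $\lambda_j/v_j^*\le\lambda_1/\ell$ and $h^*\le1$.

(3) If $\lambda_1\ge1$, then (3) has $\ell=\lambda_1$ exactly when $\lambda_1=1$. Suppose $\lambda_1<1$ and $v^*=\lambda$. Then the solution has $D_p=I$ and $2/h^*=\lambda_1^2+1$. Multiplying $v$ by $t$ slightly above $1$ changes the first sum in (5) only to second order. It also allows $2/h=t\lambda_1^2+1/t$, a first-order improvement. This is a contradiction. ∎

Call $Z$ a *multiplier* at $y\in\mathcal S$ if $Z\succeq0$ and $(2-H(y))Z=0$. If a path in $\mathcal S$ passes through $y$ with velocity $\dot y$, then
$$\langle\dot y,\nabla\langle Z,H\rangle\rangle=0,\tag{7}$$
because $\langle Z,2-H\rangle$ is nonnegative on the path and vanishes at $y$. Call $y$ an *equilibrium* if $\nabla F+\frac14\nabla\langle Z,H\rangle=0$ for some multiplier $Z$.

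**Lemma 3.** *$F$ takes finitely many values on equilibria. Every diagonal equilibrium minimizes $F$ on $\mathcal S$.*

*Proof.* In the coordinates $(X,B_p,e^{s_0},\dots,e^{s_r})$, both $dF$ and $H$ are rational. So the equilibria form a semialgebraic set. Such a set has finitely many components, each connected by piecewise $C^1$ paths (Bochnak et al., 1998). By (7), $F$ is constant along these paths.

On diagonal states, $F$ and the entries of the diagonal operator $H$ are convex in $(\log v,\log p,\log D_p,\log h)$. A diagonal equilibrium thus minimizes $F+\frac14\langle Z,H-2\rangle$ among diagonal states. This function equals $F$ at the equilibrium and is at most $F$ on $\mathcal S$. Now apply Lemma 2(1). ∎

## 5 Implicit bias of SGD in Linear VAE

Write $U_m$ and $\epsilon_m$ for the iterates at step $m$, and put
$$t_\eta=\frac{k+1}{d-k}\log\frac{\varepsilon}{\sqrt\eta}.$$

**Theorem 3** (Implicit bias of SGD). *Let $\bar y$ be a good shape and let $\delta>0$. There are $\bar\varepsilon,T_0,n_0$ such that the following holds for all $\varepsilon\le\bar\varepsilon$, $n\ge n_0$ and $T\ge T_0$, once $\eta$ is small enough depending on these. Start SGD within distance $\varepsilon$ of $\vartheta(\bar y,\varepsilon)$. Then with probability at least $1-\delta$,*
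$$\|U_mU_m^T-\operatorname{diag}(v^*,0)\|\le\delta\quad\text{and}\quad|\epsilon_m^2/\eta-1/h^*|\le\delta$$
*for all $m$ with $T_0\le\eta m-t_\eta\le T$.*

Together with Lemmas 1 and 2, this gives Theorem 1.

**Theorem 4** (Every batch size). *If $k=r=1$, the conclusion of Theorem 3 holds for every shape and every fixed $n\ge1$, with $T_0$ depending on $n$ and with $1/h^*$ replaced by*
$$\frac{\lambda_1}{2}\Big(v^*+\frac1{v^*}\Big)\Big(1+\frac{2+1/c}{n}\Big).$$
*Here $v^*$ is the solution of $\lambda_1/v-1=c\,(v^2-1)/(v^2+1)$.*

The proof follows SGD through two phases. While $h$ is small, it tracks the gradient flow of $F$, which aligns the shape. Once $h$ has order one, the reconstruction error fluctuates and exerts a force of order one, which we compute by averaging.

**One step of SGD.** Let $\pi$ be the nearest-point projection onto $\mathcal M$, and $P$ the orthogonal projection onto its tangent space. We describe an iterate near $\mathcal M$ by its state $y=(\pi(\theta),s_0,\dots,s_k)$ and its residual $w=\rho(\theta)/\epsilon$.

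Put $\omega=(z,z'_{k+1},\dots,z'_r)$ and $\xi=(z'_1,\dots,z'_k)$. The reconstruction error in (1), divided by $\epsilon$, is
$$q=w\omega+U_a\Delta^{1/2}\xi .$$
Let $\hat{\mathbb E}$ denote the batch average, and put $\Gamma=\hat{\mathbb E}[q\omega^T]$. Then $\mathbb E\Gamma=w$. Define a linear map $\mathcal Q_y$ on symmetric operators by letting $\mathcal Q_y(w\otimes w)$ have components
$$P\,\nabla^2\langle\rho,w\rangle\,J^*K^{-1}w\ \text{ in }\theta,\qquad-|w|^2\ \text{ in }s_0,\qquad0\ \text{ in }s_1,\dots,s_k.$$
Here $\nabla^2$ is the Euclidean Hessian in $\theta$, with $w$ fixed. The $\theta$-gradient of $\langle w,Hw\rangle=h|J^*w|^2$ is $2hP\nabla^2\langle\rho,w\rangle J^*w$, and $\partial_{s_0}H=-2H$. Hence
$$Hw=\mu w\quad\Longrightarrow\quad\mathcal Q_y(w\otimes w)=\frac1{2\mu}\nabla\langle w,Hw\rangle.\tag{8}$$
In particular, $\mathcal Q_y(Z)=\frac14\nabla\langle Z,H\rangle$ for every multiplier $Z$.

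In the analysis we skip any step whose batch has $N:=1+\hat{\mathbb E}(|\omega|^2+|\xi|^2)>\log^2(1/\eta)$. By Jensen's inequality, $\mathbb Ee^{N/4}$ is bounded uniformly in $n$. So with probability $1-o(1)$, none of the first $\eta^{-2}$ steps is skipped.

A superscript $+$ marks the next iterate, and expectations of one-step quantities are conditional on the past. We write $O_*(b)$ for a quantity whose conditional $L^\nu$ norm is at most $C_\nu b$ for every finite $\nu$. Put $\langle w\rangle=1+|w|$.

**Lemma 4** (One step). *Fix $a\in(0,\frac12]$, a compact set of shapes and an upper bound on $h$. If $\epsilon$ and $\eta$ are small and $|w|\le\epsilon^{a-1}$, then, uniformly in $n$,*
$$w^+=w-H\Gamma+O_*(h\epsilon^a\langle w\rangle),\qquad y^+-y=O_*(\eta\langle w\rangle^2),$$
$$\mathbb E[y^+-y]=-\eta\big(\nabla F(y)+\mathcal Q_y(w\otimes w)\big)+O(\eta\epsilon^a\langle w\rangle^2).$$
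*All coefficients are evaluated at $y$. Moreover, the step is deterministically $o(1)$ as $\eta\to0$.*

**Lemma 5** (First phase). *Let $\bar y$ be good and let $\delta\in(0,1)$. There are $b_0,\bar\varepsilon,R$ such that the following holds for $b\ge b_0$, $\varepsilon\le\bar\varepsilon$, $n\ge1$ and all small enough $\eta$. Start SGD within distance $\varepsilon$ of $\vartheta(\bar y,\varepsilon)$, and let $m_b=\lfloor(\bar s_{\rm init}-b)/(\gamma\eta)\rfloor$. With probability at least $1-\delta$, at step $m_b$,*
$$\bar F\le\min\bar F+\delta,\qquad|\bar s-b|\le1,\qquad|w|\le R.$$

Both lemmas are proved in the Appendix.

**Averaging the residual.** Freeze $y$ and consider the chain $w^+=w-H\Gamma$. Since $\xi$ is centered and independent of $\omega$,
$$\mathbb E[w^+\otimes w^+]=\mathcal T_y(w\otimes w)+\Omega_y,$$
where $\mathcal T_y$ is linear and preserves positive semidefiniteness, and $\Omega_y\succeq0$. Define
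$$\psi(\mu)=\frac{\mu}{2n-(n+1)\mu},\qquad\phi_n(y)=\max_{|e|=1}\operatorname{tr}\psi(H_e),\qquad\mathcal O_n=\Big\{\|H\|<\frac{2n}{n+1},\ \phi_n<1\Big\}.$$
On $\mathcal O_n$, the maximum is attained exactly at the top eigenvectors of $UU^T$, because $\psi'>0$.

**Lemma 6.** *Let $y\in\mathcal O_n$ and put $|w|_y^2=n\langle w,H^{-2}\psi(H)w\rangle$. With $\xi$ set to zero, the frozen chain satisfies*
$$\mathbb E|w^+|_y^2\le|w|_y^2-(1-\phi_n)|w|^2.$$
*Hence $C_n(y)=(I-\mathcal T_y)^{-1}\Omega_y$ is well defined, positive semidefinite and smooth on $\mathcal O_n$. Let $e_i$ be an orthonormal eigenbasis of $UU^T$, and put $\beta_i=|\Delta^{1/2}U_a^Te_i|^2$ and $\phi^{(i)}=\operatorname{tr}\psi(H_{e_i})$. Then*
$$\operatorname{tr}C_n=\sum_i\frac{\beta_i\phi^{(i)}}{1-\phi^{(i)}},\qquad0\le\langle C_n,2-H\rangle\le\frac{4r}{n}\Big(\operatorname{tr}C_n+\sum_i\beta_i\Big).\tag{9}$$

*Proof.* Fix $i$. Let $f_l$ be an orthonormal eigenbasis of $H_{e_i}$ with eigenvalues $\mu_l$, and put $w_l=e_i^Twf_l$. The corresponding entry of $\Gamma$ has mean $w_l$. By the Gaussian fourth moment formula, its variance is $(w_l^2+\sum_{l'}w_{l'}^2+\beta_i)/n$. Therefore
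$$\frac{n\psi(\mu_l)}{\mu_l^2}\Big(\mathbb E(w_l^+)^2-w_l^2\Big)=-w_l^2+\psi(\mu_l)\Big(\sum_{l'}w_{l'}^2+\beta_i\Big).$$
Summing over $l$ and $i$ with $\beta_i=0$ gives the contraction. It follows that $\mathcal T_y$ has spectral radius below $1$.

At the fixed point $C_n$, the same identity shows that the second moment of $w_l$ is $\beta_i\psi(\mu_l)/(1-\phi^{(i)})$. Now (9) follows from $(2-\mu)\psi(\mu)=\mu(1+\psi(\mu))/n$, which is at most $4/n$ at each $\mu_l$. ∎

The averaged equation is
$$\dot y=-\nabla F(y)-\mathcal Q_y(C_n(y)).\tag{10}$$

**Lemma 7** (Averaging). *Fix $n,T,R$ and a compact set $E\subset\mathcal O_n$ from which the solutions of (10) exist in $\mathcal O_n$ on $[0,T]$. Start SGD with $y_0\in E$ and $|w_0|\le R$, and let $y(t)$ solve (10) from $y_0$. Then, as $\eta\to0$,*
$$\max_{m\le T/\eta}\big(|y_m-y(\eta m)|+|\rho(\theta_m)|\big)\to0$$
*in probability, uniformly over these initializations.*

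The proof is in the Appendix.

**Large batches.** We must show that (10) does not reach the boundary of $\mathcal O_n$, where $C_n$ blows up. Several curvatures can be critical at once, and lowering one might raise another. The decoder variance prevents this, because raising it lowers all of them.

**Lemma 8.** *For each compact $\mathcal K\subset\mathcal Y$ there is $\kappa\in(0,\frac12]$ such that, for all large $n$, the function $\phi_n$ has negative right derivative along (10) at every point of $\mathcal K\cap\mathcal O_n$ with $\phi_n\ge1-\kappa$.*

*Proof.* We first show that any two multipliers $Z,Z'$ of trace one at $y\in\mathcal S$ satisfy
$$\langle\nabla\langle Z,H\rangle,\nabla\langle Z',H\rangle\rangle\ge8.$$
Let $w$ be a unit vector with $Hw=2w$. The gradient of $\langle w,Hw\rangle$ has the following components.

- In $s_0$ it is $-4$, and in $s_1,\dots,s_k$ it is zero.
- For $j>k$, the variable $s_j$ rescales column $j$ of $\Theta$, and column $j$ of $\bar\Lambda$ is zero. The component is $2\langle w^{(j)},(Hw)^{(j)}\rangle=4|w^{(j)}|^2\ge0$, where $w^{(j)}$ is column $j$ of $w$.
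- The Hessian of $\langle\rho,w\rangle$ in $(U,B)$ has norm at most $\sqrt{\lambda_1}$. Also $J^*w$ has only $(U,B)$ components, and $|J^*w|^2=2/h$. So the $(U,B)$ component has squared norm at most $8h\lambda_1\le8$, by Lemma 2(1).

Two such gradients have inner product at least $16-8$. The claim follows by bilinearity.

If the lemma fails, there are counterexamples $y_n\to y\in\mathcal S$ with $n\to\infty$ and $\phi_n(y_n)\to1$. The $\beta_i$ of a top eigenvector is bounded below on $\mathcal K$, so $\operatorname{tr}C_n\to\infty$. By (9), a subsequence of $C_n/\operatorname{tr}C_n$ converges to a multiplier $Z$. The right side of (10), divided by $\operatorname{tr}C_n$, then converges to $-\frac14\nabla\langle Z,H\rangle$.

The right derivative of $\phi_n$ equals the derivative of $\operatorname{tr}\psi(H_e)$ for some maximizing $e$. Let $(\mu_l,f_l)$ be the eigenpairs of $H_e$. The gradient of $\operatorname{tr}\psi(H_e)$ is $\nabla\langle Z_n',H\rangle$, where
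$$Z_n'=\sum_l\psi'(\mu_l)\,(ef_l^T)\otimes(ef_l^T).$$
From $\psi'=2n\psi^2/\mu^2$ we get $\operatorname{tr}Z_n'\ge n\phi_n^2/(2r)$ and $\langle Z_n',(2-H)^2\rangle\le8r/n$. So a subsequence of $Z_n'/\operatorname{tr}Z_n'$ converges to a multiplier $Z'$. The right derivative, divided by $\operatorname{tr}C_n\operatorname{tr}Z_n'$, thus has a limit of at most $-2$. This is a contradiction. ∎

The *constrained flow* consists of the locally Lipschitz paths in $\mathcal S$ that satisfy, for almost every $t$,
$$\dot y=-\nabla F-\tfrac14\nabla\langle Z(t),H\rangle,\qquad Z(t)\text{ a multiplier at }y(t).\tag{11}$$

**Lemma 9.**

1. *From each point of $\mathcal S$, equation (11) has a unique solution on $[0,\infty)$. It depends continuously on that point, and $\frac d{dt}F=-|\dot y|^2$.*
2. *For each $F_0$ there is $\kappa\in(0,\frac12]$ with the following property. Fix $T$, and start (10) in $\mathcal O_n$ with $F\le F_0$ and $\phi_n\le1-\kappa$. For large $n$ the solution exists on $[0,T]$ and keeps $\phi_n\le1-\kappa$. Its distance to the solution of (11) with the same start tends to zero as $n\to\infty$, uniformly in time and in the start.*

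*Proof.* By (7), the last term of (11) is orthogonal to $\dot y$. This gives $\frac d{dt}F=-|\dot y|^2$ and $\frac14|\nabla\langle Z,H\rangle|\le|\nabla F|$. The $s_0$ component then gives $\operatorname{tr}Z\le|\nabla F|$. So solutions stay in compact sublevel sets and have bounded multipliers. For two solutions $y,y'$,
$$\langle y-y',\nabla\langle Z,H\rangle(y)\rangle=\langle Z,2-H(y')\rangle+O(|y-y'|^2)\ge-C|y-y'|^2 .$$
Hence $\frac d{dt}|y-y'|^2\le C|y-y'|^2$, which gives uniqueness and continuous dependence.

Let $\mathcal K$ be a compact neighborhood in $\mathcal Y$ of $\mathcal S\cap\{F\le F_0\}$, and take $\kappa$ from Lemma 8. Consider solutions $y_n$ of (10) as in (2), with convergent starting points, stopped on reaching $\partial\mathcal K$. They keep $\phi_n\le1-\kappa$, so each stays in a compact subset of $\mathcal O_n$. By (9), $C_n(y_n(t))$ is bounded uniformly in $n$ and $t$.

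Along a subsequence, the stopping times converge, $y_n$ converges uniformly to a Lipschitz path $y$ in $\mathcal S$, and $C_n(y_n(\cdot))$ converges weak-$*$ to some $Z\succeq0$. By (9), $Z(t)$ is a multiplier for almost every $t$. By (8), $y$ solves (11) up to the limiting stopping time. It therefore stays in $\{F\le F_0\}$, so for large $n$ no stopping occurs before $T$. Uniqueness and compactness now give (2).

Finally, raising $s_0$ by $n^{-1/2}$ at any point of $\mathcal S$ gives, for large $n$, a point of $\mathcal O_n$ with $\phi_n=O(n^{-1/2})$. So the construction above also proves existence. ∎

*Proof of Theorem 3.* Let $F_*=\min_{\mathcal S}F$. By Lemma 3 there is $F_1>F_*$ such that no equilibrium has its value in $(F_*,F_1)$. Let $\mathcal B$ be the set of points whose constrained flow enters $\{F<F_1\}$. It is open in $\mathcal S$.

By Lemma 9(1), $F$ is constant along the trajectory of any $\omega$-limit point, so such a point is an equilibrium. Hence $F\to F_*$ from every point of $\mathcal B$. Diagonal states stay diagonal, so Lemma 3 and symmetry show that $\mathcal B$ contains all aligned states of $\mathcal S$.

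*The first phase ends in $\mathcal B$.* Choose $b_1$ such that $\|H\|\le1/(2r)$ whenever $\bar F\le\min\bar F+1$ and $\bar s\ge b_1$. Such states lie in $\mathcal O_n$, with $\phi_n\le\frac12$, for every $n$.

By Lemma 1, $\mathcal B$ contains the compact set $\{\bar F=\min\bar F,\ \bar s=b_1\}$. It therefore contains $\{\bar F\le\min\bar F+\delta',\ \bar s=b_1\}$ for some positive $\delta'<\min(1,\delta/3)$. Above the level $b_1$ the constraint is inactive on these shapes, so the flow decreases $\bar F$ and lowers $\bar s$ at speed $\gamma$. Take $b\ge b_1+1$ large enough for Lemma 5 with tolerance $\delta'$. Then
$$E=\{\bar F\le\min\bar F+\delta',\ |\bar s-b|\le1\}\subset\mathcal B .$$
With probability at least $1-\delta'$, the state at step $m_b$ lies in $E$ and $|w|\le R$. Also $\eta m_b=t_\eta+O(1)$, with a constant independent of $\varepsilon$, $\eta$ and $n$.

*The averaged equation stays near the minimizers.* By Lemma 2, we can choose $F_2\in(F_*,F_1)$ such that both asserted bounds hold with $\delta/3$ on $\mathcal S\cap\{F\le F_2\}$. By compactness, the constrained flow carries $E$ into $\{F<F_2\}$ in some time $T_1$. Its time-one map carries $\mathcal S\cap\{F\le F_2\}$ into a compact subset of $\{F<F_2\}$, because no equilibrium has value $F_2$.

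Apply Lemma 9(2) with $F_0=\max(F_2,\max_EF)$, once on $[0,T_1]$ and then on successive unit intervals. For all $n$ above some $n_0$, the solutions of (10) from $E$ exist forever and satisfy both bounds with $2\delta/3$ after time $T_1$.

Lemma 7, applied from step $m_b$, now proves the theorem. ∎

*Proof of Theorem 4.* Every shape is aligned, hence good. By Lemmas 5 and 7, used as above, it suffices to show that (10) converges to the stated point, uniformly on compact subsets of $\mathcal O_n$. By symmetry, assume $X>0$.

Use the coordinates $(\tau,s_0,s_1)$ with $v=X^2=e^{2\tau}$. The metric is $2\cosh(2\tau)\,d\tau^2+ds_0^2+ds_1^2$, and $p=p_1=e^{2(\tau+s_1-s_0)}$. Put
$$\mu=h\lambda_1(v+1/v),\qquad g=\log\mu,\qquad\chi=\frac{\psi(\mu)}{1-\psi(\mu)}=\frac{\mu}{2n-(n+2)\mu}.$$
By the proof of Lemma 6, $C_n$ is $p\chi$ times the projection onto the data direction. By (8), equation (10) reads
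$$\dot y=-\nabla F-\tfrac12p\chi\nabla g .$$
The function $g$ is convex in our coordinates, and
$$2F+cg=p-\log p+\lambda_1e^{-2\tau}+2\tau+c\log\cosh2\tau+\text{const}.$$
Let $y^*$ be the point with $p=1$, $\chi=c$ and $\lambda_1/v-1=c\tanh2\tau$. Then $2\,dF+c\,dg=0$ at $y^*$. Solving $\chi=c$ for $h$ gives the variance in the statement. Define
$$W=\int_{\tau^*}^{\tau}2\cosh(2t)(t-\tau^*)\,dt+\tfrac12(s_0-s_0^*)^2+\tfrac12(s_1-s_1^*)^2 .$$
Then $-2\dot W=(2\,dF+p\chi\,dg)_y(y-y^*)$, with differences taken in these coordinates. Convexity gives
$$dg_y(y-y^*)\ge g-g^*,\qquad2\,dF_{y^*}(y-y^*)=-c\,dg_{y^*}(y-y^*)\ge-c(g-g^*).$$
Since $2F$ equals $p+\lambda_1/v$ plus an affine function, we obtain
$$-2\dot W\ge\lambda_1\Big(\frac1{v^*}-\frac1v\Big)\log\frac v{v^*}+(p-1)\log p+(p\chi-c)(g-g^*).$$

The last term is negative only if $c$ lies strictly between $\chi$ and $p\chi$. In that case $|p\chi-c|\le|p-1|\min(\chi,c)$ and $|\log(\chi/c)|\le|\log p|$. Also
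$$\frac{dg}{d\log\chi}=\frac1{1+(n+2)\chi}\le\frac1{3\chi}.$$
So the last term is at least $-\frac13(p-1)\log p$. Hence $\dot W<0$ except at $y^*$.

The function $W$ is proper, so trajectories are bounded. On bounded sets, $\dot g\le C-\frac12p\chi|\nabla g|^2$ is negative for large $\chi$. Each trajectory thus stays in a compact subset of $\mathcal O_n$, and so converges to $y^*$. Dini's theorem, applied to $W$, gives uniformity on compact sets. ∎

## Appendix: Deferred Proofs from Section 5

*Proof of Lemma 4.* Differentiating (1) gives
$$\theta^+=\theta-\epsilon h\,J(\theta)^*\Gamma-\eta G,\qquad s_0^+=s_0-\eta\big(d-\hat{\mathbb E}|q|^2\big),$$
$$s_i^+=s_i-\eta\big(\Delta_{ii}^{1/2}\,\hat{\mathbb E}[\langle q,u_i\rangle\xi_i]-1+D_{ii}\big)\qquad(1\le i\le k).$$
The nonzero components of $G$ are $\hat{\mathbb E}[q\xi^T]\Delta^{1/2}$ in $U_a$, $B\Lambda^{1/2}\hat{\mathbb E}[zz^T]\Lambda^{1/2}$ in $B$, and $D_{jj}-1$ in $s_j$ for $j>k$.

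Both $|\Gamma|$ and $|G|$ are at most $CN\langle w\rangle$. An unskipped step therefore has size at most $CNh\epsilon^a\le CN\eta^{a/2}=o(1)$. This justifies the Taylor expansions below, whose constants are polynomial in $N$.

Let $\bar\theta=\pi(\theta)$, and evaluate $J$, $K$ and $P$ there unless indicated. The vector $\theta-\bar\theta$ lies in the range of $J^*$, so
$$\theta-\bar\theta=\epsilon J^*K^{-1}w+O(\epsilon^2|w|^2).$$
Using $\eta=h\epsilon^2$, we get
$$\theta^+=\big[\theta-\epsilon hJ^*\Gamma\big]-\eta\big(\nabla^2\langle\rho,\Gamma\rangle J^*K^{-1}w+G\big)+O_*(\eta\epsilon\langle w\rangle^3).$$
The bracketed point lies in the normal fibre over $\bar\theta$. At that point, $\pi$ equals $\bar\theta$ and $d\pi=P+O_*(\epsilon\langle w\rangle)$. Therefore
$$\pi(\theta^+)=\bar\theta-\eta P\big(\nabla^2\langle\rho,\Gamma\rangle J^*K^{-1}w+G\big)+O_*(\eta\epsilon\langle w\rangle^3).$$

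Replacing $\theta$ by $\bar\theta$ in $G$ and in the remaining occurrences of $U_a$ costs an error of the same order. So does dropping $D_{ii}=O(\epsilon^2)$ from the update of $s_i$. After these replacements, $P\,\mathbb EG$ is the $\theta$ component of $\nabla F$, and
$$\mathbb E|q|^2=|w|^2+\sum_ip_i,\qquad\Delta_{ii}^{1/2}\,\mathbb E[\langle q,u_i\rangle\xi_i]=p_i .$$
Since $\partial_{s_0}F=d-\sum p_i$ and $\partial_{s_i}F=p_i-1$, the claims about $y$ follow from $\epsilon\langle w\rangle\le2\epsilon^a$.

Expanding $\rho$ gives $\rho(\theta^+)/\epsilon=w-H\Gamma+O_*(h\epsilon\langle w\rangle^2)$. Also $\epsilon/\epsilon^+=1+O_*(h\epsilon^2\langle w\rangle^2)$. These give the claim about $w$.

A step is skipped with probability smaller than every power of $\eta$. Since $\epsilon^2\ge\eta/C$, skipping is absorbed in the remainders. ∎

*Proof of Lemma 5.* Put $\sigma=e^{-2b}+\varepsilon^{1/2}$, which we take small. Initially $|w|=O(1)$ and the shape is within $O(\varepsilon)$ of $\bar y$. Let $m^\dagger$ be the minimum of $m_b$ and the first step at which one of the following fails:
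$$\bar F\le\bar F(\bar y)+1,\qquad|\bar s-\bar s_{\rm init}+\gamma\eta m|\le1,\qquad\epsilon|w|^2\le1.$$
For $m<m^\dagger$, Lemma 4 applies with $a=\frac12$. Moreover, up to constant factors, $\epsilon_m$ equals $\varepsilon e^{-\gamma\eta m}$ and $h_m$ equals $h_m^\circ:=e^{-2b-2\gamma\eta(m_b-m)}$. Thus
$$h_m+\epsilon_m^{1/2}\le C\sigma,\qquad\sum_{m<m^\dagger}\eta\,(h_m+\epsilon_m^{1/2})\le C\sigma.\tag{12}$$

*The residual.* Let $\mathcal V=\langle w,K^{-1}w\rangle$, which is comparable to $|w|^2$. By Lemma 4, $w^+-w=O_*(h\langle w\rangle)$, while $K$ and $\log\epsilon$ change by $O_*(h\epsilon)$. Using $\mathbb E\Gamma=w$, for $j=0,1,2$ we obtain
$$\mathbb E(\epsilon^j\mathcal V)^+-\epsilon^j\mathcal V=\epsilon^jh\Big(-2|w|^2+O\big((h+\epsilon^{1/2})\langle w\rangle^2\big)\Big)\le\epsilon^jh\big(-|w|^2+C(h+\epsilon^{1/2})\big).$$

The case $j=0$ gives $\mathbb E\mathcal V^+\le(1-h_m^\circ/C)\mathcal V+Ch_m^\circ$. So $\mathbb E[\mathcal V_m;\,m\le m^\dagger]\le C$, and Markov's inequality provides $R$.

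The case $j=2$, summed using (12), gives
$$\mathbb E\sum_{m<m^\dagger}\eta|w_m|^2\le C\sigma.\tag{13}$$

The increment of $\epsilon\mathcal V$ is $O_*(\epsilon h\langle w\rangle^2)$. So the case $j=1$ bounds the expected increment of $(\epsilon\mathcal V)^3$ by
$$\epsilon^3h\big(-3\mathcal V^2|w|^2+C\sigma\langle w\rangle^6\big)\le C\epsilon^3h=C\eta\epsilon .$$
By (12), the expectation of $(\epsilon\mathcal V)^3$ at $m^\dagger$ is $O(\sigma)$. So the third condition fails at $m^\dagger$ with probability $O(\sigma)$.

*The state.* For $m\le m^\dagger$ write $y_m=y_0-\eta\sum_{i<m}\nabla F(y_i)+\mathcal E_m$. By Lemma 4, (12) and (13), the predictable part of $\mathcal E$ has expected total variation $O(\sigma)$. Its martingale part has variance at most
$$C\,\mathbb E\sum\eta^2\langle w_m\rangle^4\le C\,\mathbb E\sum\eta h_m\epsilon_m\langle w_m\rangle^2=O(\sigma).$$
By the inequalities of Markov and Doob, $\max|\mathcal E_m|\le\sigma^{1/4}$ with probability $1-O(\sigma^{1/2})$.

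On this event the second condition holds with $\frac12$ in place of $1$. By Gronwall's inequality, on any time window of fixed length the shape stays within $O(\sigma^{1/4}+\eta)$ of the gradient flow of $\bar F$ started at the beginning of that window.

By Sard's theorem, choose a regular value $\bar F_0\in(\min\bar F,\min\bar F+\delta/2)$. The flow from $\bar y$ enters $\{\bar F<\bar F_0\}$ in finite time. The time-one map sends $\{\bar F\le\bar F_0\}$ into a compact subset of $\{\bar F<\bar F_0\}$. So for small $\sigma$ and $\eta$, the shape enters $\{\bar F\le\bar F_0\}$, returns to it after each unit of time, and meanwhile satisfies $\bar F\le\min\bar F+\delta$. In particular, the first condition never fails.

Hence $m^\dagger=m_b$ with probability $1-O(\sigma^{1/2})$. Since $\eta m_b\to\infty$, the conclusions hold at $m_b$. ∎

*Proof of Lemma 7.* Let $\mathcal K\subset\mathcal O_n$ be a compact neighborhood of all the trajectories from $E$ on $[0,T]$. On $\mathcal K$, $\epsilon$ is comparable to $\sqrt\eta$.

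By Lemma 6, the homogeneous part of the frozen chain contracts $|\cdot|_y$ in $L^2$ by a uniform factor below $1$. By continuity in the exponent, and compactness of $\mathcal K$ and of the unit sphere, it also contracts in $L^\nu$ for some $\nu>2$. Choose $a\in(0,\frac12]$ with $\nu(1-a)>2$.

Stop at the first step $m^\dagger$ with $y\notin\mathcal K$ or $|w|>\epsilon^{a-1}$. Before that step, $y^+-y=O_*(\eta^a)$. Lemma 4 and Minkowski's inequality then give, for small $\eta$ and some fixed $\kappa'>0$,
$$\big(\mathbb E|w^+|_{y^+}^\nu\big)^{1/\nu}\le(1-\kappa')|w|_y+C.$$
Consequently $\sup_m\mathbb E[|w_m|^\nu;\,m\le m^\dagger]\le C$. By a union bound, the probability of stopping because of $w$ within $T/\eta$ steps is $O(\eta^{\nu(1-a)/2-1})=o(1)$.

Define $\mathcal G_y=\mathcal Q_y(I-\mathcal T_y)^{-1}$, which is smooth in $y$. By Lemma 4,
$$\mathbb E\,\mathcal G_{y^+}(w^+\otimes w^+)-\mathcal G_y(w\otimes w)=\mathcal Q_y(C_n)-\mathcal Q_y(w\otimes w)+O(\eta^{a/2}\langle w\rangle^2).$$
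So the corrected state $\tilde y=y-\eta\,\mathcal G_y(w\otimes w)$ satisfies
$$\mathbb E[\tilde y^+-\tilde y]=-\eta\big(\nabla F(y)+\mathcal Q_y(C_n(y))\big)+O(\eta^{1+a/2}\langle w\rangle^2).$$
Its increment has conditional variance $O(\eta^2\langle w\rangle^4)=O(\eta^{1+a}\langle w\rangle^2)$. By the moment bound and Doob's inequality, both the accumulated remainders and the martingale part tend to zero in probability, uniformly over $m\le\min(m^\dagger,T/\eta)$.

While $|w|\le\epsilon^{a-1}$, we have $|\tilde y-y|=O(\eta^a)$ and $|\rho|=O(\eta^{a/2})$. The right side of (10) is Lipschitz on $\mathcal K$, so Gronwall's inequality proves the claim up to $m^\dagger$. In particular, with probability $1-o(1)$ the state does not leave $\mathcal K$, and so $m^\dagger>T/\eta$. ∎
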